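# The Price of Unknown Volatility in Learning to Control Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning for a uniformly elliptic controlled diffusion in $\mathbb R^d$, with unknown Lipschitz volatility and reward, observed and controlled at time step $\Delta$. Quadratic variation reveals the volatility along a path, so one might expect the cost of learning it to disappear as $\Delta\to0$. We show that it does not. For $d\ge4$ and a known or linearly parametrized drift, the minimax regret over $K$ episodes in the high-frequency limit is $K^{(d-3)/(d-2)}$ up to logarithms, whatever the dimension of the action space. For finite action sets we determine the minimax regret at every time step, also with a nonparametric drift. It is the sum of a drift term, a sampling term and a geometric term set by the volume of the Wiener sausage. The upper bounds are attained by adaptive partitioning, with constants independent of $\Delta$. The geometric lower bound holds even if the learner is told the exact volatility at every state it visits.

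## 1 Introduction

Controlled diffusions are standard models in portfolio choice, hedging and queueing, and their coefficients are rarely known. Jin, Xu and Yang [8] proved a regret bound for the Euler scheme of such a process with unknown Lipschitz drift, volatility and reward. Their algorithm estimates all three on an adaptive partition of the state–action space. The time step is fixed, the constants depend on it, and no lower bound is given.

At a fixed time step, drift and volatility look equally hard to learn. In a diffusion they behave very differently. As Merton [13] stressed, sampling a path more often does not improve an estimate of the drift, but it determines the variance to any precision. Much of the continuous-time learning theory accordingly concentrates on the drift, and takes the volatility to be known, constant or uncontrolled [5, 10, 19]. This leaves a basic question open.

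> *What does it cost to learn a state- and action-dependent volatility while controlling it, and can faster sampling remove that cost?*

### 1.1 Our work and contributions

Each episode has physical length one and consists of $H=1/\Delta$ steps. For a finite action set and $d\ge4$, we prove that the minimax regret is, up to powers of $\log K$ and uniformly in $\Delta$,

$$\underbrace{\mathfrak D}_{\text{drift}}\;+\;\underbrace{K(\Delta/K)^{1/(d+2)}}_{\text{sampling}}\;+\;\underbrace{K^{(d-3)/(d-2)}}_{\text{geometry}}. \tag{1.1}$$

The term $\mathfrak D$, given in (5.1), does not depend on $\Delta$. For a known or parametric drift it is dominated by the last term. Faster sampling then lowers the order of the regret until $\Delta\approx K^{-4/(d-2)}$, and no further. The same floor $K^{(d-3)/(d-2)}$ is the minimax rate as $\Delta\to0$ when the action space is a cube of any dimension. Theorem 6.3 gives the full statement.

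The exponent has a simple origin. A diffusion path meets about $r^{-2}$ cubes of side $r$, so $K$ paths leave holes of size $r\approx K^{-1/(d-2)}$. Three difficulties separate this observation from a theorem about regret.

1. *The learner knows the volatility where it stands.* It is not obvious that holes elsewhere matter. They do because the best action depends on the Hessian of the value function, which is nonlocal. We hide independent signs in small balls and show that each sign affects the best action at a distance (Proposition 6.2).
2. *Controlled volatility can make the path linger.* It can return to one cube far more often than Brownian motion does, which slows exploration. We show that it cannot do so on average over cubes (Proposition 2.5).
3. *Volatility errors act through second derivatives.* We bound these for the Bellman recursion, uniformly in $\Delta$ and with only Lipschitz coefficients (Proposition 2.7).

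Two cases are not settled sharply. For a cube of actions, our bounds differ in an intermediate range of $\Delta$. For $d=3$, the high-frequency regret with known drift is $K^{o(1)}$ when the ellipticity ratio is at most two, but in general we only prove the upper bound $K^{1/3}$. For $d=2$ it is polylogarithmic.

### 1.2 Closely related literature

**Adaptive partitions.** Our splitting rule comes from [8, 16, 17], and optimism through reward bonuses is standard. The bound of [8] adapts to a zooming dimension. It also allows time-dependent coefficients of linear growth and heavy-tailed initial laws. We assume bounded, time-homogeneous dynamics, and obtain worst-case rates that are sharp in both $K$ and $\Delta$.

**Regret at high frequency.** Blanchet, Hao and Xu [5] prove nearly logarithmic regret uniformly in $\Delta$. They treat a parametric drift and an unknown constant covariance, under curvature and exploration conditions. The bounds in [7, 21] are stated through complexity measures of abstract model classes. These works do not determine the cost of a nonparametric volatility.

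**Estimation from independent paths.** The closest statistical result is due to Ribordy [14], who considers uncontrolled diffusions. He shows that for $d\ge3$ the number of paths alone limits the accuracy of volatility estimation, with $d-2$ in the exponent, and he leaves the rate at the highest frequencies open. An estimation lower bound does not imply a regret lower bound, because of the first difficulty above. The sausage volume itself is classical [18].

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 treats the estimators, Section 5 the upper bounds and Section 6 the lower bounds. The longer proofs are in the appendices.

## 2 Mathematical set-up

Let $d\ge2$, $K,H\ge2$ and $\Delta=1/H$. The action space $\mathcal A$ is either $[0,1]^{d_{\mathcal A}}$, or a finite set with at least two elements and the discrete metric. In the finite case put $d_{\mathcal A}=0$. Write $D=d+d_{\mathcal A}$. In each episode,

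$$X_{h+1}=X_h+\mu(X_h,A_h)\Delta+\sigma(X_h,A_h)Z_h\sqrt\Delta,\qquad h=1,\dots,H, \tag{2.1}$$

where $\sigma=\Sigma^{1/2}$ and the $Z_h$ are independent standard Gaussian vectors. The learner sees the states and rewards $r_h$, where $r_h-R(X_h,A_h)$ is conditionally centered and 1-sub-Gaussian.

### 2.1 Value function, Bellman equations and evaluation criterion

Define

$$P_{\mu,\Sigma}f(x)=\mathbb Ef(x+\mu\Delta+\Sigma^{1/2}Z\sqrt\Delta),\qquad \mathcal Tf(x)=\max_a\{\Delta R(x,a)+P_{\mu(x,a),\Sigma(x,a)}f(x)\}.$$

The optimal values satisfy $V^*_h=\mathcal TV^*_{h+1}$ and $V^*_{H+1}=0$. A *strategy* is any non-anticipating, possibly randomized choice of actions. In particular, a learner may use data from the current episode. Its regret is

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^*(X_1^k)-\Delta\sum_{h=1}^HR(X_h^k,A_h^k)\Big).$$

### 2.2 Assumptions

Fix known constants $0<\lambda<1<\Lambda\le L$ and $m\ge0$. Matrices carry the Frobenius norm, and state–action pairs the distance $|x-x'|+|a-a'|$.

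**Assumption 2.1 (Volatility).** $\Sigma$ is $L$-Lipschitz and $\lambda I\preceq\Sigma\preceq\Lambda I$.

**Assumption 2.2 (Drift).** One of the following holds, with $\mu_0$ known and with $\mu_0,\nu,\Phi$ bounded by $L$ and $L$-Lipschitz.

- **(N)** $\mu=\mu_0+\epsilon\nu$, where $\epsilon\in[0,1]$ is known and the function $\nu$ is unknown.
- **(P)** $\mu=\mu_0+\Phi\vartheta$, where the matrix function $\Phi$ is known and the vector $\vartheta$, with $|\vartheta|\le1$, is unknown.

Thus (N) ranges from a known drift at $\epsilon=0$ to an entirely unknown one at $\epsilon=1$.

**Assumption 2.3 (Reward and initial law).** We have $|R(0,a)|\le L$ and
$$|R(x,a)-R(x',a')|\le L(1+|x|+|x'|)^m(|x-x'|+|a-a'|).$$
The initial states are i.i.d., with $\mathbb P(|X_1|_\infty>t)\le2e^{-t/L}$.

Constants $c,C>0$ may depend on $d,\mathcal A,L,\lambda,\Lambda,m$ and the dimension of $\vartheta$, but never on $K,\Delta,\epsilon$. We write $x\lesssim y$ for $x\le C(\log K)^Cy$.

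### 2.3 Properties of the dynamics and value functions

Let $\mathcal Q_s$ be the grid of half-open cubes of side $s$, and let $\ell_n(Q)=\Delta\,\#\{h\le n:X_h\in Q\}$. The next three results hold for every initial state and every strategy. They therefore also hold conditionally on the past at any stopping time. We continue (2.1) beyond step $H$ when needed.

The first is a discrete form of Krylov's estimate [9].

**Lemma 2.4.** If $s\ge\sqrt\Delta$, $n\Delta\le2$ and $f:\mathcal Q_s\to[0,\infty)$, then
$$\mathbb E\sum_Qf(Q)\ell_n(Q)\le Cs\sqrt{n\Delta}\,\Big(\sum_Qf(Q)^d\Big)^{1/d}.$$

**Proposition 2.5.** If $\sqrt\Delta\le s\le1$, then $\mathbb E\sum_{Q\in\mathcal Q_s}\ell_H(Q)^2\le Cs^2\log^2(2/s)$.

**Lemma 2.6.** Let $0<|p|<1$ satisfy $(1-p)\Lambda<(d-1)\lambda$, and let $O$ be the ball with center $x_0$ and radius $s$.

(a) If $p>0$ and $s\ge\sqrt\Delta$, then $\mathbb E\ell_H(O)\le C_ps^{2-p}$.

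(b) If $p<0$, $\mu=0$ and $C_p\sqrt\Delta\le s\le1$, then $\mathbb E\ell_H(O)\le C_ps^{2-p}|X_1-x_0|^p$.

For a function $f$, let $[f]$ be the least constant such that
$$\|P_{\mu,\Sigma}f-P_{\mu',\Sigma'}f\|_\infty\le\Delta[f]\,(|\mu-\mu'|+|\Sigma-\Sigma'|)$$
for all vectors $\mu,\mu'$ and all matrices $\lambda I\preceq\Sigma,\Sigma'\preceq\Lambda I$.

**Proposition 2.7.** Let $\mu,\Sigma$ be bounded by $C$ and $C$-Lipschitz, with $\lambda I\preceq\Sigma\preceq\Lambda I$. Let $R$ be bounded by $A$ and $A$-Lipschitz. For every $\eta\in(0,1/2]$ there are bounded Lipschitz functions $U_1,\dots,U_{H+1}$, with $U_{H+1}=0$, such that
$$\sum_h\|U_h-\mathcal TU_{h+1}\|_\infty\le A\eta,\qquad \max_h[U_h]\le CA\log^C(1/\eta).$$

We call $(U_h)$ a *plan with residual $A\eta$*. It is the exact dynamic programming solution unless $\Delta$ is below a fixed power of $\eta$, in which case it solves the HJB equation. All four results are proved in Appendix A.

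## 3 Algorithm design

**Localization.** Under any strategy, $\mathbb P(\max_h|X_h|_\infty\ge t)\le Ce^{-t/C}$. Put $\rho=\lceil C\log K\rceil$ and $\mathcal S=[-\rho,\rho)^d$, and let $\Pi$ be the projection onto the closure of $\mathcal S$. For large $C$, an episode leaves $\mathcal S$ with probability at most $1/K$. Replacing $R(x,a)$ by $R(\Pi x,a)$ also changes the expected reward of any strategy by at most $1/K$.

The algorithm ignores rewards observed outside $\mathcal S$. After dividing rewards by $C\rho^{m+1}$, we may therefore assume in Sections 3–5 that $|R|\le1$ and that $R$ is 1-Lipschitz. This costs only a power of $\log K$.

**Blocks.** For dyadic $s\in[1/(2K),1]$, a *block of side $s$* is the product of a cube $Q\in\mathcal Q_s$ inside $\mathcal S$ and an action cell. The action cells partition $\mathcal A$ into dyadic cubes of side $s$, or into singletons if $\mathcal A$ is finite. A block $B$ of side $s(B)=s$ is *resolved* once $(X_h^k,A_h^k)$ has fallen in it $s^{-2}$ times.

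The parent of a resolved block is resolved. The resolved blocks are thus the interior nodes of an adaptive partition tree, in which a block splits when its statistical error reaches its diameter.

**Algorithm 1.** Fix $\Gamma=C(\log K)^C$ with $C$ large, fix a dyadic $r\in[1/(2K),1]$, and decide whether to use *probing*. In episode $k$:

1. From earlier episodes, compute the estimates $\hat\mu_k,\hat\Sigma_k,\hat R_k$ and the widths $w_k,w_k'$ of Section 4.
2. Let $\mathcal T_k$ be the Bellman operator with dynamics $(\hat\mu_k,\hat\Sigma_k)$ and reward $\hat R_k+\Gamma(w_k+w_k')$. Compute a plan $U^k$ for it with residual $1/K$.
3. At step $h$, if probing is used, look for blocks of side at least $r$ that lie over $X_h^k$ and are currently unresolved. If there are any, choose one of largest side and play an action in its action cell.
4. Otherwise play an action attaining the maximum in $\mathcal T_kU^k_{h+1}(X_h^k)$.

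At high frequency, probing tries all the actions during a single passage through a new cube. This is what removes $d_{\mathcal A}$ from the exponent. We do not study the computational cost of planning.

## 4 Concentration inequalities of the estimators

Let $Y=(X_{h+1}-X_h)/\sqrt\Delta$. For a resolved block $B$ of side $s$, let bars denote averages over its first $s^{-2}$ samples, and set
$$\hat R(B)=\overline{r_h},\qquad \hat\Sigma(B)=\overline{YY^\top}-\bar Y\bar Y^\top.$$

Put $\beta=C\log^2K$. Let $\theta$ stand for $R$ or for an entry of $\Sigma$. For $y=(x,a)$ define
$$\hat\theta_k(y)=\min_B\{\hat\theta(B)+\beta s(B)+L\operatorname{dist}(y,B)\},\qquad w_k(y)=1\wedge\min_B\{s(B)+\operatorname{dist}(y,B)\}. \tag{4.1}$$
The minima run over blocks resolved before episode $k$, with $\min\emptyset=\infty$. Clip $\hat\theta_k$ to $[-L,L]$, and project $\hat\Sigma_k$ onto the convex set $\{\lambda I\preceq\Sigma\preceq\Lambda I\}$.

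Under (N) with $\epsilon=0$, put $\hat\mu_k=\mu_0$ and $w_k'=0$. For $\epsilon>0$, repeat the construction for $\nu$. Use the quota $\lceil(\epsilon s)^{-2}/\Delta\rceil$ in place of $s^{-2}$, and average $(X_{h+1}-X_h-\mu_0\Delta)/(\epsilon\Delta)$. Put $\hat\mu_k=\mu_0+\epsilon\hat\nu_k$, and let $w_k'$ be $\epsilon$ times the resulting width.

Under (P), let $G_k=I+\sum\Delta\Phi^\top\Phi$, where the sum runs over all steps of earlier episodes. Let $\hat\vartheta_k$ be the projection of $G_k^{-1}\sum\Phi^\top(X_{h+1}-X_h-\mu_0\Delta)$ onto the unit ball, in the $G_k$-norm. Put $\hat\mu_k=\mu_0+\Phi\hat\vartheta_k$ and $w_k'=|\Phi G_k^{-1/2}|$.

All these estimates and widths are bounded by $C$ and $C$-Lipschitz, so Proposition 2.7 applies to $\mathcal T_k$.

**Lemma 4.1.** For each $k$, with probability at least $1-1/K$,
$$|\hat R_k-R|+|\hat\Sigma_k-\Sigma|+|\hat\mu_k-\mu|\le C\beta(w_k+w_k')\quad\text{on }\mathbb R^d\times\mathcal A.$$

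*Proof.* The conditional means of $r_h$, $Y$ and $YY^\top$ are $R$, $\sqrt\Delta\mu$ and $\Sigma+\Delta\mu\mu^\top$. Each varies by at most $Cs$ on a block of side $s$. The centered variables, taken at successive visits and padded with zeros, are sub-exponential martingale differences.

Apply Bernstein's inequality and a union bound over the polynomially many blocks. With probability at least $1-1/(2K)$, every average is within $Cs\log K$ of the corresponding mean at every point of its block. Hence $|\hat\theta(B)-\theta|\le\beta s$ on $B$. By (4.1) and the Lipschitz property, $0\le\hat\theta_k-\theta\le C\beta w_k$ before the projection, which does not increase the error.

Under (N), the noise in $\hat\nu(B)$ is sub-Gaussian with variance at most $\Lambda s^2$, and the same argument applies.

Under (P), we use the method of mixtures as in [1]. With $S=\sum\Phi^\top\sigma Z_h\sqrt\Delta$, the variable $\exp(u\cdot S-\frac\Lambda2u^\top(G_k-I)u)$ has mean at most one. Integrating over $u\sim\mathcal N(0,I/\Lambda)$ gives
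$$\mathbb E\big[(\det G_k)^{-1/2}\exp\big(S^\top G_k^{-1}S/(2\Lambda)\big)\big]\le1.$$
The error before projection is $G_k^{-1}(S-\vartheta)$, and $\log\det G_k\le C\log K$. By Markov's inequality, $\|\hat\vartheta_k-\vartheta\|_{G_k}\le\beta$ with probability at least $1-1/(2K)$. On that event $|\hat\mu_k-\mu|\le\beta w_k'$. ∎

## 5 Regret analysis

Define
$$\mathfrak D=\begin{cases}\epsilon K\min\{1,(K\epsilon^2)^{-1/(D+2)}\}&\text{under (N)},\\ \sqrt K&\text{under (P)},\end{cases}\qquad \mathfrak G_e=\begin{cases}1&e=2,\\K^{1/3}&e=3,\\K^{(e-3)/(e-2)}&e\ge4.\end{cases}\tag{5.1}$$

### 5.1 Reduction to widths

**Lemma 5.1.** Let $N_{\rm pr}$ be the number of probing steps. Then
$$\mathrm{Regret}(K)\lesssim1+\Delta\,\mathbb EN_{\rm pr}+\mathbb E\sum_{k,h}\Delta\,(w_k+w_k')(X_h^k,A_h^k).$$

*Proof.* Episodes in which the event of Lemma 4.1 fails contribute at most 2 in total. Condition on a past for which it holds.

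Let $U^*$ be a plan for the true model with residual $1/K$. We choose $\Gamma\ge C\beta(1+\max_h[U_h^*])$, using the bound in Proposition 2.7. Then $\mathcal T_kU^*_{h+1}\ge\mathcal TU^*_{h+1}$. Bellman operators are monotone and commute with adding constants, so backward induction gives $U_1^k\ge U_1^*-2/K\ge V_1^*-3/K$.

Let $e_h=\|U^k_h-\mathcal T_kU^k_{h+1}\|_\infty$. Since $[U_{h+1}^k]\lesssim1$, a greedy action $a$ at $x$ satisfies
$$U_h^k(x)-\Delta R(x,a)-P_{\mu(x,a),\Sigma(x,a)}U^k_{h+1}(x)\le e_h+C(\log K)^C\Delta\,(w_k+w_k')(x,a).$$
For any other action the same holds with $w_k+w_k'$ replaced by 1, because all coefficients are bounded. Sum along the episode and take expectations. ∎

### 5.2 Time spent in unresolved blocks

**Lemma 5.2.** Put $e=D$ without probing and $e=d$ with probing. Let $p=1$, or let $p$ be as in Lemma 2.6(a). For dyadic $s\in[r,1]$,
$$\tau(s):=\Delta\,\mathbb E\,\#\{(k,h):X_h^k\in\mathcal S,\ w_k(X_h^k,A_h^k)>s\}\lesssim\Delta s^{-D-2}+\min\{\sqrt{Ks^{2-e}},\,s^{2-p-e}\}.$$

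*Proof.* Without probing, a *unit* is a block of side $s$. With probing, it is a state cube of side $s$ in $\mathcal S$, which we call resolved when all blocks of side $s$ over it are. There are $N\lesssim s^{-e}$ units.

Each unit is resolved after at most $Cs^{e-D-2}$ visits. Without probing this is the definition. With probing, each visit to an unresolved cube $Q$ adds a sample to an unresolved block over $Q$ or over an ancestor of $Q$. The quotas of those blocks sum to at most $Cs^{-d_{\mathcal A}-2}$.

A step counted by $\tau(s)$ lies in a unit that was unresolved when the episode began. Steps up to the resolution of their unit contribute $\lesssim\Delta s^{-D-2}$. The others occur after resolution but within the same episode. Call these steps *late*.

Suppose $s\ge\sqrt\Delta$. Apply Lemma 2.4 with the indicator of one cube, or Lemma 2.6(a), at the resolution time. The expected late time is at most $Cs^{2-p}$ per unit, which gives the second bound.

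For the first bound, let $\ell^k(Q)$ be the time spent in $Q$ during episode $k$. Each unit is resolved in at most one episode, and the units over a given cube are disjoint. By Cauchy–Schwarz, the total late time is at most
$$\Big(N\sum_k\sum_{Q\in\mathcal Q_s}\ell^k(Q)^2\Big)^{1/2}.$$
By Proposition 2.5, its expectation is $\lesssim\sqrt{Ks^{2-e}}$.

If $s<\sqrt\Delta$, Lemma 2.4 at scale $\sqrt\Delta$ bounds the expected late time per unit by $C\sqrt\Delta\le C\Delta/s$. The total is absorbed by $\Delta s^{-D-2}$. ∎

### 5.3 Regret composition

**Theorem 5.3.** Under Assumptions 2.1–2.3, for a suitable $r$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\lesssim\mathfrak D+K(\Delta/K)^{1/(D+2)}+\mathfrak G_D\quad\text{without probing},$$
$$\mathrm{Regret}(K)\lesssim\mathfrak D+K(\Delta/K)^{1/(D+3)}+\mathfrak G_d\quad\text{with probing}.$$
If $d=3$ and $\Lambda\le2\lambda$, then $\mathfrak G_3$ can be replaced by $K^p$ for any $p\in(0,1)$, with constants depending on $p$.

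*Proof.* Let $j=D+2$ without probing and $j=D+3$ with probing. Choose $r$ dyadic with
$$r\le\max\{(\Delta/K)^{1/j},\ \mathfrak G_e/K\}<2r.$$
Every probing step fills part of a quota, so with probing $\Delta N_{\rm pr}\lesssim\Delta r^{-D-2}\le CKr$.

Any $w\in[0,1]$ satisfies $w\le r+\sum_ss\mathbf 1\{w>s\}$, where the sum is over dyadic $s\in[r,1]$. The expected total time outside $\mathcal S$ is at most 1. Lemma 5.2 therefore gives
$$\mathbb E\sum_{k,h}\Delta w_k\lesssim1+Kr+\Delta r^{-D-1}+\max_{r\le s\le1}\min\{\sqrt{Ks^{4-e}},\,s^{3-p-e}\}.$$
Here $\Delta r^{-D-1}\le CKr$. The last term is bounded as follows.

- For $e\ge4$, it is at most $\sqrt{Kr^{4-e}}\le CKr$.
- For $e=2$, it is at most 1, by taking $p=1$.
- For $e=3$, it is at most $K^{p/(1+2p)}$. We may always take $p=1$. If $d=3$ and $\Lambda\le2\lambda$, every $p\in(0,1)$ is allowed.

It remains to sum $w_k'$. Under (N), consider the episodes that begin before a given block of side $s$ has met its drift quota. The time spent in the block during these episodes is at most $(\epsilon s)^{-2}+2$. The same dyadic decomposition gives
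$$\mathbb E\sum_{k,h}\Delta w_k'\lesssim1+\epsilon Kr'+\epsilon^{-1}(r')^{-D-1}$$
for every dyadic $r'\in[1/(2K),1]$. If $K\epsilon^2\ge1$, take $r'\asymp(K\epsilon^2)^{-1/(D+2)}$. Otherwise use $w_k'\le\epsilon$.

Under (P), the increments of $G_k$ are bounded, so
$$\sum_{k,h}\Delta(w_k')^2=\sum_k\operatorname{tr}\big(G_k^{-1}(G_{k+1}-G_k)\big)\le C\log\det G_{K+1}\le C\log K.$$
Cauchy–Schwarz gives $\sum\Delta w_k'\lesssim\sqrt K$. Lemma 5.1 completes the proof. ∎

## 6 Lower bounds and the minimax rate

Let $d\ge4$ and $\mu_0=0$. Let $\mathfrak R(K,\Delta)$ be the infimum over learners of the worst-case regret under Assumptions 2.1–2.3. Put
$$r_1=(\Delta/K)^{1/(D+2)},\qquad r_2=K^{-1/(d-2)}.$$

**Proposition 6.1.** (a) Under (N), $\mathfrak R\ge c\,\mathfrak D$.

(b) For every $\eta>0$ there is $c_\eta>0$ such that $\mathfrak R\ge c_\eta Kr_1$ whenever $r_1\ge\eta r_2$.

**Proposition 6.2.** There is $\eta\in(0,1)$ such that $\mathfrak R\ge cKr_2$ whenever $\Delta\le\eta^4r_2^2$. The hard models have zero drift and a known bounded reward. The bound persists if the function $\Sigma(X_h,\cdot)$ is revealed before each action.

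The proofs are in Appendix B. We can now state the main result.

**Theorem 6.3.** For all $K,H\ge2$,
$$\mathfrak R(K,\Delta)\ge c\Big(\mathfrak D+K(\Delta/K)^{1/(D+2)}+K^{(d-3)/(d-2)}\Big).$$
Algorithm 1 attains this bound, up to a power of $\log K$, in each of the following cases:

1. $\mathcal A$ is finite and $\Delta$ is arbitrary;
2. (N) holds with $\epsilon=1$ and $\Delta$ is arbitrary;
3. $\Delta\ge K^{-4/(D-2)}$;
4. $\Delta\le K^{-(d_{\mathcal A}+5)/(d-2)}$.

In particular, for a known or parametric drift and every $\Delta$ as in case 4,
$$cK^{(d-3)/(d-2)}\le\mathfrak R(K,\Delta)\le C(\log K)^CK^{(d-3)/(d-2)}.$$

*Proof.* Take $\eta$ from Proposition 6.2. If $r_1\ge\eta r_2$, use Proposition 6.1(b). Otherwise $\Delta=Kr_1^{D+2}\le\eta^4r_2^2$, and Proposition 6.2 applies. Either way, $\mathfrak R\ge cK(r_1+r_2)$. The drift term follows from Proposition 6.1(a) under (N), and from $\sqrt K\le Kr_2$ under (P).

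In cases 1, 2 and 3, $\mathfrak G_D$ is at most $Kr_2$, $\mathfrak D$ and $Kr_1$ respectively, so the first bound of Theorem 5.3 suffices. In case 4 we have $(\Delta/K)^{1/(D+3)}\le r_2$, so the second bound suffices. ∎

**Remark 6.4 (Comparison with the literature).** The table omits logarithmic factors except in the second row. The zooming dimension $z$ of [8] is at most $D$.

| Result | Drift | Volatility | Time step | Regret |
|---|---|---|---|---|
| [8], light tails | Lipschitz | Lipschitz | fixed | $O_\Delta(K^{(z+1)/(z+2)+o(1)})$ |
| [5], under curvature conditions | parametric | constant | uniform | $O(\log K\log\log K)$ |
| Theorem 6.3 | Lipschitz | Lipschitz | any | $\Theta(K^{(D+1)/(D+2)})$ |
| Theorem 6.3, finite $\mathcal A$ | parametric | Lipschitz | any | $\Theta(K(\Delta/K)^{1/(d+2)}+K^{(d-3)/(d-2)})$ |
| Theorem 6.3, any $d_{\mathcal A}$ | parametric | Lipschitz | $\Delta\to0$ | $\Theta(K^{(d-3)/(d-2)})$ |

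# Appendix

## A Technical details in Section 2

### A.1 Proof of Lemma 2.4

By monotone convergence, assume that $f$ has finite support, and view it as a step function on $\mathbb R^d$. Let $\varrho=Cs(\sum_Qf(Q)^d)^{1/d}$ be the radius of the centered ball of volume $\int f^d$.

We use the theorem of Brenier and McCann [6, 11], for the transport of $f^d\,dx$ to that ball. It gives a convex $\varrho$-Lipschitz function $u$ on $\mathbb R^d$ whose pointwise Hessian satisfies $\det\nabla^2u=f^d$ almost everywhere on $\{f>0\}$. By the AM–GM inequality, the distributional Laplacian of $u$ is at least $d\cdot f$.

Let $v$ be the convolution of $u$ with the probability density proportional to $e^{-|y|/s}$. Then $v$ is convex, $C^2$ and $\varrho$-Lipschitz. The distributional Hessian of $u$ is a positive semidefinite measure, so
$$\operatorname{tr}\nabla^2v\ge cf,\qquad \nabla^2v(x+y)\succeq e^{-|y|/s}\nabla^2v(x).$$
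For an increment $\xi$ of (2.1), Taylor's formula gives
$$v(x+\xi)\ge v(x)+\nabla v(x)\cdot\xi+\tfrac12e^{-|\xi|/s}\xi^\top\nabla^2v(x)\xi.$$
Since $s\ge\sqrt\Delta$, we have $\mathbb E[e^{-|\xi|/s}\xi\xi^\top]\succeq c\Delta I$. Hence $\mathbb Ev(x+\xi)-v(x)\ge c\Delta f(x)-C\varrho\Delta$. Summing over the steps,
$$c\,\mathbb E\sum_{h\le n}\Delta f(X_h)\le\varrho\,\mathbb E|X_{n+1}-X_1|+C\varrho n\Delta\le C\varrho\sqrt{n\Delta}.\qquad∎$$

### A.2 Proof of Proposition 2.5

Let $t_j=2^j\Delta\le2$. Let $a_j$ be the supremum of $\mathbb E\|\ell_{2^j}\|_2^2/(s^2t_j)$ over initial states and strategies, where norms are taken over $\mathcal Q_s$. If $t_j\le s^2$, then $a_j\le1$.

Split $2^{j+1}$ steps into two halves, with occupation times $\ell'$ and $\ell''$. Condition on the first half and apply Lemma 2.4 with $f=\ell'$. Since $d\ge2$,
$$\mathbb E\langle\ell',\ell''\rangle\le Cs\sqrt{t_j}\,\mathbb E\|\ell'\|_d\le Cs\sqrt{t_j}\,\mathbb E\|\ell'\|_2\le Cs^2t_j\sqrt{a_j}.$$
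Thus $a_{j+1}\le a_j+C\sqrt{a_j}$, and so $\sqrt{a_{j+1}}\le\sqrt{a_j}+C$. It takes at most $C\log(2/s)$ doublings to pass from time $s^2$ to time 1. ∎

### A.3 Proof of Lemma 2.6

We use a radial Lyapunov function, as in [12]. Constants may depend on $p$. Let $\langle x\rangle=(s^2+|x-x_0|^2)^{1/2}$ and $\phi=\langle\cdot\rangle^p/p$. Then
$$\operatorname{tr}(\Sigma\nabla^2\phi)\ge\langle x\rangle^{p-2}\big(\operatorname{tr}\Sigma-(2-p)\lambda_{\max}(\Sigma)\big)\ge\langle x\rangle^{p-2}\big((d-1)\lambda-(1-p)\Lambda\big).$$
Also $|\nabla^3\phi(x+y)|\le Cs^{-1}\langle x\rangle^{p-2}(1+|y|/s)^4$. For $C_p\sqrt\Delta\le s\le1$ with $C_p$ large, Taylor's formula therefore gives
$$P_{\mu,\Sigma}\phi(x)-\phi(x)\ge\Delta\big(c\langle x\rangle^{p-2}-|\mu|\langle x\rangle^{p-1}\big).$$
On $O$ we have $\langle x\rangle^{p-2}\ge cs^{p-2}$.

For (b), sum over $h$ and use $\phi\le0$.

For (a), the right side is at least $\Delta(\frac c2\langle x\rangle^{p-2}-C)$. Sum over $h$ and use $\phi(X_{H+1})-\phi(X_1)\le|X_{H+1}-X_1|^p/p$. The remaining radii follow by enlarging $s$ by a constant factor, since the claim is trivial for $s\ge1$. ∎

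### A.4 Proof of Proposition 2.7

By scaling, take $A=1$. Let $v_n=\mathcal T^n0$, so that $\|v_{n+1}-v_n\|_\infty\le\Delta$ for all $n$. Running two chains with the same actions and noise multiplies their mean squared distance by at most $1+C\Delta$ per step. Hence $v_n$ is $C$-Lipschitz for $n\le H$.

Write $\delta_zv(x)=v(x+z)+v(x-z)-2v(x)$. For $\sqrt\Delta\le l\le1$ define
$$S(l)=1+l^{-2}\sup_{n\le H,\ x,\ |z|\le l}|\delta_zv_n(x)|,\qquad M=S(\sqrt\Delta).$$
The Lipschitz bound gives $S(l)\le C/l$.

**Step 1: mollification.** Let $\varphi_l$ be a smooth even mollifier of radius $l$, and let $g=v_n*\varphi_l$. Then $g-v_n=\frac12\int\delta_zv_n\,\varphi_l(z)dz$ and $\nabla^2g=\frac12\int\delta_zv_n\nabla^2\varphi_l(z)dz$. Therefore
$$\|v_n-g\|_\infty\le S(l)l^2,\qquad\|\nabla^2g\|_\infty\le CS(l),\qquad\|\nabla g\|_\infty\le C. \tag{A.1}$$

Take $l=\sqrt\Delta$. A change of mean in $P_{\mu,\Sigma}v_n$ is controlled by the Lipschitz bound. A change of covariance alters $P_{\mu,\Sigma}g$ by at most $CM\Delta|\Sigma-\Sigma'|$, by Gaussian interpolation. The same bound holds for $v_n-g$, because the two Gaussian laws are within $C|\Sigma-\Sigma'|$ in total variation. Thus $[v_n]\le CM$.

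**Step 2: a lower bound on second differences.** We claim that
$$\delta_zv_n(x)\ge-C\big(S(l)|z|^2+Ml^3\big)\quad\text{for all }x,z\text{ and }n\le H. \tag{A.2}$$
For $|z|>l$ this follows from (A.1). Let $|z|\le l$ and $j=\lfloor l^2/\Delta\rfloor$.

Let $\mathcal T_0$ be the Bellman operator with coefficients frozen at $x$. By Step 1, $|\mathcal Tv_i-\mathcal T_0v_i|(y)\le CM\Delta|y-x|$. Within $j$ steps, any frozen chain moves by at most $Cl$ in expectation. Accumulating the errors along that chain gives
$$|v_n-\mathcal T_0^iv_{n-i}|(y)\le CMl^3\quad\text{for }i\le\min(j,n),\ |y-x|\le l. \tag{A.3}$$
If $n<j$, take $i=n$. The function $\mathcal T_0^n0$ is constant, so (A.2) follows.

Let $n\ge j$. By (A.1), there is an affine function $\pi$ of bounded slope such that $f=v_{n-j}-\pi$ satisfies $|f(y)|\le CS(l)(l^2+|y-x|^2)$. The function $W=\mathcal T_0^jv_{n-j}-\pi$ is the value of a $j$-step frozen problem. Its terminal reward is $f$, and its running reward $R(x,a)+\nabla\pi\cdot\mu(x,a)$ is bounded. Let $F$ be the total payoff of an optimal strategy $(A_i)$ started at $x$. Then $\|F\|_{L^2}\le CS(l)l^2$.

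We move the starting point by a change of measure, a device from [2]. Put
$$\theta_i=\frac{\sigma(x,A_i)^{-1}z}{j\sqrt\Delta},\quad N=\sum_i\theta_i\cdot Z_i,\quad T=\sum_i|\theta_i|^2\le\frac{C|z|^2}{l^2},\quad E^\pm=e^{\pm N-T/2}.$$
Under $E^\pm d\mathbb P$, each $Z_i\mp\theta_i$ is standard Gaussian given the past. In terms of this noise, the same endpoint is reached by a frozen chain started at $x\pm z$ with the same actions. The running reward does not depend on the state, so $W(x\pm z)\ge\mathbb E[E^\pm F]$.

The variable $N$ is sub-Gaussian with variance at most $C|z|^2/l^2\le C$, and $|E^++E^--2|\le T+N^2e^{|N|}$. Therefore
$$\delta_zW(x)\ge-\|E^++E^--2\|_{L^2}\|F\|_{L^2}\ge-CS(l)|z|^2.$$
Together with (A.3), this proves (A.2).

**Step 3: an upper bound.** Let $\sqrt\Delta\le s\le l$, $i=\lfloor s^2/\Delta\rfloor$ and $b=S(l)s^2+Ml^3$. Fix $x$ and an action $a$, and let $\xi\sim\mathcal N(0,i\Delta\Sigma(x,a))$. After $i$ steps from $x$ with constant action $a$, the chain is within $Cs^2$ of $x+\xi$ in $L^2$, under the synchronous coupling. Hence
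$$v_n(x)+s^2\ge v_{n+i}(x)\ge\mathbb Ev_n(x+\xi)-Cs^2.$$

So $\psi(z)=\delta_zv_n(x)$ satisfies $\mathbb E\psi(\xi)\le Cs^2$. By (A.2), $\mathbb E\psi_-(\xi)\le Cb$, and thus $\mathbb E\psi_+(\xi)\le Cb$. The density of $\xi$ is at least $cs^{-d}$ on the ball of radius $2s$. The average of $\psi_+$ over that ball is therefore at most $Cb$.

For $|z|,|y|\le s$, (A.2) gives
$$\psi(z+y)+\psi(z-y)-2\psi(z)=\delta_yv_n(x+z)+\delta_yv_n(x-z)\ge-Cb.$$
Averaging over $y$ yields $\psi(z)\le Cb$. With (A.2), this shows that for some $C_0\ge2$,
$$S(s)\le C_0\big(S(l)+Ml^3/s^2\big). \tag{A.4}$$

**Step 4: iteration.** Let $l_{i+1}=\max(l_i^{5/4},\sqrt\Delta)$. From any $l_0\in[\sqrt\Delta,1/2]$, this sequence reaches $\sqrt\Delta$ within $J=\lceil C\log\log(16H)\rceil$ steps. Since $l_i^3/l_{i+1}^2\le\sqrt{l_0}$, (A.4) gives
$$M\le C_0^JS(l_0)+JC_0^J\sqrt{l_0}\,M.$$
Take $l_0=(2JC_0^J)^{-2}$ and absorb the last term. If this $l_0$ is below $\sqrt\Delta$, use $M\le C/\sqrt\Delta\le C/l_0$ instead. In both cases,
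$$[v_n]\le CM\le C(\log H)^C. \tag{A.5}$$

**Step 5: very small time steps.** We use the interior $C^{2+\alpha}$ estimate for Bellman equations with Hölder coefficients, due to Safonov [15] in the elliptic case and given in [20] in the parabolic case. Under our hypotheses, the problem
$$\partial_tu+\max_a\{\tfrac12\operatorname{tr}(\Sigma\nabla^2u)+\mu\cdot\nabla u+R\}=0,\qquad u(1,\cdot)=0,$$
has a unique bounded continuous solution that is classical for $t<1$. There is $\alpha\in(0,1)$ such that, with $\varrho^2=1-t$, on $[t,t+\varrho^2/2]\times\mathbb R^d$,
$$\varrho|\nabla u|+\varrho^2|(\partial_tu,\nabla^2u)|+\varrho^{2+\alpha}|(\partial_tu,\nabla^2u)|_\alpha\le C\Big(\sup_{[t,1]\times\mathbb R^d}|u|+\varrho^2\Big).$$
Here $|\cdot|_\alpha$ is the parabolic Hölder seminorm.

By comparison, $|u(t,\cdot)|\le1-t$. Put $t_h=(h-1)\Delta$ and $U_h=u(t_h,\cdot)$, so that $[U_h]\le C$. By Taylor's formula, the residual at step $h<H$ is at most $C\Delta^{1+\alpha/2}(1-t_h)^{-\alpha/2}$. At step $H$ it is at most $2\Delta$. The total is at most $C_1\Delta^{\alpha/2}$.

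If $C_1\Delta^{\alpha/2}\le\eta$, use this plan. Otherwise $\log H\le C\log(1/\eta)$, and $U_h=v_{H+1-h}$ works by (A.5). ∎

## B Technical details in Section 6

In all the hard models, $X_1$ is uniform on $[-\frac12,\frac12)^d$. The reward is $R(x)=\sin(x_1+\pi/4)$, observed without noise. The drift is $\mu_1e_1$, and $\Sigma$ is diagonal with $\Sigma_{11}=1-\varphi$. Let $W_h=X_1+\sqrt\Delta\sum_{i<h}Z_i$ be the driving random walk.

Put $c_h=\Delta\sum_{i=0}^{H-h}e^{-i\Delta/2}$ and $b_h=e^{-\Delta/2}c_{h+1}$, so that $c_h=\Delta+b_h$. We have $P_{\mu,\Sigma}R(x)=e^{-(1-\varphi)\Delta/2}R(x+\mu\Delta)$. Telescoping $c_hR(X_h)$ shows that any strategy has expected episode reward
$$\mathcal J=c_1\mathbb ER(X_1)+\mathbb E\sum_hb_h\big[e^{\varphi\Delta/2}R(X_h+\mu\Delta)-R(X_h)\big], \tag{B.1}$$
with $\varphi$ and $\mu$ evaluated at $(X_h,A_h)$. Note that $0\le b_h\le1$, and $b_h\ge1/4$ for $h\le H/2$.

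### B.1 Proof of Proposition 6.1

We place a bandit problem in each cube and test as in [3, 17]. The additional work is to control the dependence between states and actions.

**Step 1: the models.** In (a), assume $\epsilon>0$ and let $\bar r=\min\{1,(K\epsilon^2)^{-1/(D+2)}\}$. In (b), let $\bar r=r_1$, and let constants depend on $\eta$. Take $r\in(\bar r/4,\bar r/2]$ dyadic. In both cases,
$$KHr^d\ge c,\qquad Kr^{d-2}\ge c. \tag{B.2}$$

Tile $[-\frac12,\frac12)^d$ by cubes $Q$ of side $r$. Let $\zeta(x)=2r^{-1}\operatorname{dist}_\infty(x,Q^c)$ on $Q$, and $\zeta=0$ elsewhere. There are $J\ge\max(2,r^{-d_{\mathcal A}})$ action cells. Let $\zeta_j$ be the analogous tent function on cell $j$, or its indicator if $\mathcal A$ is finite.

Draw independent uniform labels $j(Q)$, and set $\psi(x,a)=\alpha\zeta(x)\zeta_{j(Q)}(a)$ for $x\in Q$, with $\psi=0$ outside the cubes.

- In (a), take $\mu_1=\psi$, $\varphi=0$ and $\alpha=\delta\epsilon r$.
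- In (b), take $\mu_1=0$, $\varphi=\psi$ and $\alpha=\delta r$.

The other variances equal one. For a small constant $\delta$, the assumptions hold. Under any strategy, Doob's inequality gives
$$\mathbb E\max_h|X_h-W_h|^2\le4\alpha^2\le4\delta^2r^2. \tag{B.3}$$

**Step 2: regret counts mistakes.** The bracket in (B.1) is increasing in $\psi$ and lies between $c\Delta\psi$ and $C\Delta\psi$. Its maximum over actions is a $C\Delta\alpha/r$-Lipschitz function of the state. By (B.3), the expected sum of these maxima differs between any two strategies by at most $C\delta\alpha$.

Give step $(k,h)$ the weight $\zeta(X_h^k)\mathbf 1\{h\le H/2\}$. Let $\mathcal E$ be the total weight of the steps at which the action is outside the cell $j(Q)$ of the current cube. Comparison with the strategy that always plays the center of that cell gives
$$\mathrm{Regret}(K)\ge c\alpha\Delta\,\mathbb E\mathcal E-C\delta\alpha K. \tag{B.4}$$

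**Step 3: many visits are early.** The density of $W_h$ is at most 1 everywhere, and at least $c$ on $[-\frac12,\frac12)^d$. By (B.3), for small $\delta$ the expected total weight is at least $2c_*KH$, with $c_*>0$ independent of $\delta$.

Call the first $n_0=\lceil MKHr^d\rceil$ visits to each cube *early*, where $M$ is a large constant. Episodes with $\max_h|X_h-W_h|>r$ contain at most $4\delta^2KH$ steps in expectation. Let $N_Q$ be the number of steps at which $W$ is within $r$ of $Q$. The expected number of visits that are not early is then at most
$$4\delta^2KH+\mathbb E\sum_Q(N_Q-n_0)_+\le4\delta^2KH+\mathbb E\sum_QN_Q^2/n_0.$$
Count pairs of steps from different episodes and from the same episode separately. Using $d\ge3$ and (B.2),
$$\mathbb E\sum_QN_Q^2\le CK^2H^2r^d+CKH\Big(1+\sum_{i\ge1}\min\{1,r^d(i\Delta)^{-d/2}\}\Big)\le CK^2H^2r^d,$$
because the inner sum is at most $CHr^2$. For large $M$ and small $\delta$, the early visits thus have expected weight at least $c_*KH$. We may also assume $n_0\le2MKHr^d$.

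**Step 4: testing.** Fix $Q$ and all the other labels. Stop the history just after the action at the $n_0$-th visit to $Q$, or at the end if there is no such visit. Let $\mathbb P_j$ be its law when $j(Q)=j$, and $\mathbb P_0$ its law when $\psi=0$ on $Q$.

Only transitions from $Q$ with an action in cell $j$ contribute to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. Each contributes at most $\alpha^2\Delta$ in (a), and at most $\alpha^2$ in (b). By the choice of $r$, the average of these divergences over $j$ is at most $2M\delta^2$. By Pinsker's inequality, the average total variation distance is at most $\delta\sqrt M$.

Let $T\le n_0$ be the weight of the early visits to $Q$, and $T_j$ the part with action in cell $j$. Since $\sum_jT_j=T$ and $J\ge2$,
$$\frac1J\sum_j\mathbb E_j(T-T_j)\ge\frac12\mathbb E_0T-n_0\delta\sqrt M\ge\frac1{2J}\sum_j\mathbb E_jT-2n_0\delta\sqrt M.$$
Average over the labels and sum over $Q$. This gives $\mathbb E\mathcal E\ge(c_*/2-4M^{3/2}\delta)KH$. For small $\delta$, (B.4) shows that the Bayes regret is at least $c\alpha K$, which proves both parts. ∎

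### B.2 Proof of Proposition 6.2

Put $r=\eta r_2$. Then $r\le\eta$, $\sqrt\Delta\le\eta r$ and $Kr^{d-2}\le\eta$. We will choose, in this order, a point $y_0$, a large integer $N$, a small $\kappa$ and a small $\eta$.

Constants $C$ are independent of all four choices. We write $o(1)$ for a quantity that tends to zero as $\kappa,\eta\to0$ with $y_0$ and $N$ fixed, uniformly in everything else.

**Step 1: the models.** Let $u_0$ be smooth and equal to $|y|^{2-d}$ for $|y|\ge1$. Let $u$ be a small constant multiple of $\partial_1^3u_0$, and let $\gamma=\partial_2^2u$. The Laplacian of $u$ vanishes outside the unit ball, and $|\nabla^iu(y)|\le C(1+|y|)^{-d-1}$ for $i\le3$.

Outside the unit ball, $\gamma$ is homogeneous and not identically zero. So there are arbitrarily distant points $y_0$ with
$$\gamma_0:=\min_{|y-y_0|\le1}|\gamma(y)|>0.$$

Draw independent uniform signs $\omega_z$ for $z\in N\mathbb Z^d$. Set $u^\omega=\sum_z\omega_zu(\cdot-z)$ and $\gamma^\omega=\partial_2^2u^\omega$. Let $\chi:\mathcal A\to[-1,1]$ be 2-Lipschitz and take both values $\pm1$. Define $\mu=0$ and
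$$\Sigma(x,a)=\operatorname{diag}\big(1-\varphi(x),\,1-\kappa\chi(a),\,1,\dots,1\big),\qquad\varphi(x)=r\,(\operatorname{tr}\nabla^2u^\omega)(x/r).$$
For small $\kappa$ and $\eta$, the assumptions hold and the eigenvalues of $\Sigma$ lie in $[0.9,1.1]$. The sign $\omega_z$ affects $\Sigma$ only in the *core* $\{|x/r-z|\le1\}$.

Write $Y_h=X_h/r$, $t_h=(h-1)\Delta$ and $\mathbf I[F]=\mathbb E\sum_{h\le H}\Delta F_h$.

**Step 2: averaging.** We use correctors, as in periodic homogenization [4]. Let $q(t,x)$ and $v(y)$ be bounded, with three bounded derivatives. The function $r^2q(t,x)v(x/r)$ and its time derivative are $O(r^2)$. Its spatial Hessian is $q\nabla^2v+O(r)$, and its third spatial derivatives are $O(1/r)$. Expanding along the chain and telescoping gives, for every strategy,
$$\big|\mathbf I[q\operatorname{tr}(\Sigma\nabla^2v(Y))]\big|\le C\|q\|_{C^3}\|v\|_{C^3}(r+\sqrt\Delta/r)\le C\eta\|q\|_{C^3}\|v\|_{C^3}. \tag{B.5}$$

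Now let $F$ be continuous and $N\mathbb Z^d$-periodic with mean $\bar F$, and let $q$ be bounded and uniformly continuous. Then, for every strategy,
$$\mathbf I[q(t,X)F(Y)]=\bar F\,\mathbf I[q(t,W)]+o(1). \tag{B.6}$$
Indeed, for smooth $q$ and a trigonometric polynomial $F$, apply (B.5) to a periodic solution of $\operatorname{tr}\nabla^2v=F-\bar F$. Then use $|\Sigma-I|\le C(\kappa+r)$ and $\mathbb E|X_h-W_h|\le C(\kappa+r)$. The general case follows by uniform approximation.

**Step 3: the value of a strategy.** From now on let $q(t,x)=2(1-e^{-(1-t)/2})R(x)$. Then $|q|\le1$ and $b_hR(x)=q(t_h,x)+O(\Delta)$. Also $\mathbf I[|q(t,W)|]\ge q_0$ for an absolute constant $q_0>0$.

By (B.1), $\mathcal J=c_1\mathbb ER(X_1)+\frac r2\mathbf I[q\operatorname{tr}\nabla^2u^\omega(Y)]+O(r\Delta)$. Moreover,
$$\operatorname{tr}\nabla^2u^\omega=\operatorname{tr}(\Sigma\nabla^2u^\omega)+\kappa\chi(a)\gamma^\omega+O(r).$$
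Applying (B.5) to $u^\omega$ gives
$$\mathcal J=c_1\mathbb ER(X_1)+\tfrac12\kappa r\,\mathbf I[q\chi(A)\gamma^\omega(Y)]+O(\eta r). \tag{B.7}$$

**Step 4: the informed controller against the learner.** Let $G(y)=\sum_z|\gamma(y-z)|$, which is continuous and periodic. The terms other than one with $z$ nearest to $y$ sum to at most $CN^{-d-1}$. Hence $|\gamma^\omega|\ge G-CN^{-d-1}$. A controller that knows $\omega$ can choose $\chi(A)=\operatorname{sign}(q\gamma^\omega)$, and so achieves
$$\mathbf I[q\chi(A)\gamma^\omega(Y)]\ge\mathbf I[|q|G(Y)]-CN^{-d-1}.$$

Now consider the learner in episode $k$, and include $\omega$ in the expectation. Call $z$ *seen* if its core contains a state at which the learner has acted or is about to act. Flipping $\omega_z$ changes nothing until $z$ is seen, even if $\Sigma(X_h,\cdot)$ is revealed. So the terms with $z$ unseen have mean zero.

Let $\zeta$ be continuous, nonzero and supported in the unit ball, with $0\le\zeta\le1$. Put $\zeta_z(y)=\zeta(y-z-y_0)$, so that $|\gamma(y-z)|\ge\gamma_0\zeta_z(y)$. For the learner,
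$$\mathbf I[q\chi(A)\gamma^\omega(Y)]\le\mathbf I[|q|G(Y)]-\gamma_0\,\mathcal U,\qquad\mathcal U:=\mathbf I\Big[|q|\sum_{z\text{ unseen}}\zeta_z(Y)\Big].$$
By (B.6), $\mathbf I[|q|G(Y)]$ is the same for both strategies up to $o(1)$. By (B.7), the Bayes regret of episode $k$ is at least
$$\tfrac12\kappa r\big(\gamma_0\,\mathcal U-CN^{-d-1}-o(1)\big)-C\eta r. \tag{B.8}$$

**Step 5: most nearby cores are unseen.** If the sum in $\mathcal U$ ran over all $z$, (B.6) would bound it below by $c_*N^{-d}-o(1)$, where $c_*=q_0\int\zeta$. It remains to subtract the seen cores.

First we bound the number $\mathcal H$ of cores visited in one episode. Let $\phi(y)=(1+|y|^2)^{-(d+1)/2}$. We have $|\nabla^2\phi(y+y')|\le C\phi(y)(1+|y'|)^{d+1}$. So in one step, $\phi(Y_h-z)$ increases in conditional mean by at most $C\Delta r^{-2}\phi(Y_h-z)$. Stopping at the first visit to the core gives
$$\mathbb P(\text{core }z\text{ is visited})\le C\,\mathbb E\phi(Y_1-z)+Cr^{-2}\,\mathbf I[\phi(Y-z)].$$
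Sum over $z$ and use (B.6) with constant weight. This yields
$$r^2\,\mathbb E\mathcal H\le CN^{-d}+o(1). \tag{B.9}$$

*Cores seen in the current episode.* Apply Lemma 2.6(b) at the first visit to core $z$, with $p=-1/2$, $s=r$ and $x_0=r(z+y_0)$. Its hypothesis holds with ellipticity bounds $0.9$ and $1.1$. The expected later time with $\zeta_z(Y)>0$ is at most $Cr^2|y_0|^{-1/2}$, provided $|y_0|\ge2$. By (B.9), these cores contribute at most $C|y_0|^{-1/2}N^{-d}+o(1)$.

*Cores seen in earlier episodes.* By (B.9), their expected number is at most $CKr^{-2}$. For each of them, the set $\{x:\zeta_z(x/r)>0\}$ is covered by $C$ cubes of $\mathcal Q_r$. Condition on $\omega$ and the past, and apply Lemma 2.4 and Jensen's inequality. These cores contribute at most
$$Cr(Kr^{-2})^{1/d}=C(Kr^{d-2})^{1/d}=o(1).$$

**Step 6: choice of constants.** Choose $y_0$ so distant that $C|y_0|^{-1/2}\le c_*/2$. Then $\mathcal U\ge\frac12c_*N^{-d}-o(1)$.

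Next choose $N$ so that the term $CN^{-d-1}$ in (B.8) is at most $\frac18\gamma_0c_*N^{-d}$. Then fix $\kappa$ so small that the bracket in (B.8) is at least $\frac14\gamma_0c_*N^{-d}$ for all small $\eta$. Finally take $\eta$ so small that the last term of (B.8) is at most half of the first.

Every episode now has Bayes regret at least $cr$. Hence $\mathfrak R\ge cKr=c\eta Kr_2$. ∎
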